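# The Higher Derivatives of Algebraic Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

One backward pass over a tractable circuit gives the algebraic model count conditioned on each literal. Derivatives of order $k$ condition on $k$ literals, and any set of them can be obtained by repeatedly fixing $k-1$ literals and backpropagating. We study when straight-line semiring programs can do better. Fix $k\ge2$, and take any set of derivatives over $v$ variables for which this method needs $\tau$ passes. For a constant $c>0$ and every $e$ between $v^3$ and $2^{cv}$, we construct a smooth, deterministic and decomposable circuit of size $O(e)$ on which these derivatives require $\Omega(\tau e)$ additions in the probability, counting and Viterbi semirings. In these semirings, the worst-case cost is hence $\Theta(ve)$ for the Hessian and $\Theta(v^{k-1}e)$ for the full tensor of order $k$. For polynomially bounded $e\ge v^k$, the lower bound holds up to polylogarithmic factors in every commutative semiring that is not a ring, and for approximation by arbitrary monotone operations. Rings are a real exception: in the same range, the full tensor is polynomially cheaper in every ring once $k\ge4$.

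## 1 Introduction

Algebraic model counting (AMC) evaluates a propositional formula in a semiring, and thereby covers satisfiability, counting, marginal probabilities and most probable explanations (Kimmig, Van den Broeck, and De Raedt 2017). Maene and De Raedt (2025) brought learning into this framework. They define the gradient $\nabla\mathrm{AMC}$ as the vector of counts conditioned on one literal, and compute it with $O(e)$ operations on a tractable circuit with $e$ edges.

Their results on higher derivatives leave a gap. With $v$ variables, computing the Hessian row by row takes $O(ve)$ operations. Their lower bound for the Hessian is quadratic in $v$ and concerns the size of the answer, so it shows no overhead when $e\ge v^2$. They also leave open whether semirings other than fields allow faster second-order computations. Finally, one often needs only a few entries, such as the joint marginals of neighbouring variables, and then the size of the answer is no obstacle at all.

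We ask *whether a given set of derivatives can be computed faster than by conditioning and backpropagating*. The cost of that method is governed by a covering number of the requested set, which we call its pass number $\tau$. In the semirings and size ranges below, we show that the pass number determines the worst-case cost of every requested set. All lower bounds concern straight-line programs, which may be tailored to the circuit with unlimited preprocessing.

Our contributions, for fixed order $k\ge2$, are the following.

1. We prove a tight $\Omega(\tau e)$ bound for every set of derivatives in the Prob, Nat, Log, Viterbi, Tropical and Grad semirings, for $v^3\le e\le2^{cv}$.
2. For polynomially bounded $e\ge v^k$, we prove the same bound up to a polylogarithmic factor in every semiring that is not a ring. It also applies to monotone rounding and approximation.
3. For $k\ge4$ and $e\ge v^{k/2}$, we give a polynomially faster algorithm for the full tensor in every ring.
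4. In the setting of item 1, we show that a single sum of $v/4$ Hessian entries can cost as much as the entire Hessian. Over the same range of sizes, the Hessian requires $\Omega(ve/\log e)$ operations in every semiring that is not a ring.

## 2 Preliminaries

We fix notation for semirings, counts and circuits, and then define the model of computation. Logarithms in bounds are binary.

### Algebra

A semiring $(A,\oplus,\otimes,0,1)$ is always commutative. It is a *ring* if $1$ has an additive inverse. We use the following semirings.

- Bool is $(\{0,1\},\lor,\land)$, and Fuzzy is $([0,1],\max,\min)$.
- Nat and Prob are $\mathbb N$ and $\mathbb R_{\ge0}$ with the usual operations.
- Viterbi is $(\mathbb R_{\ge0},\max,\times)$.
- Log and Tropical are the isomorphic images of Prob and Viterbi under the logarithm.
- Grad consists of the dual numbers in $\mathbb R_{\ge0}\times\mathbb R$. Its first component is a homomorphism onto Prob.

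We call the last six, from Nat to Grad, the *numerical semirings*.

### Algebraic Model Counting

Let $\phi$ be a formula over $v$ variables. We view its models $I\in\mathcal M(\phi)$ as sets of literals. A labelling $\alpha$ maps literals to $A$.

**Definition 2.1 (Conditional count).** For a set $\sigma$ of literals on distinct variables,
$$\mathrm{AMC}(\phi|\sigma;\alpha)=\bigoplus_{I\in\mathcal M(\phi),\ \sigma\subseteq I}\ \ \bigotimes_{l\in I\setminus\sigma}\alpha(l).$$

The empty set gives the ordinary count, and the singletons give $\nabla\mathrm{AMC}$.

### Circuits

A circuit is a rooted acyclic graph of $\land$-nodes and $\lor$-nodes with literals at the leaves. Its *size* is its number of edges. It is an *sd-DNNF* if it has three properties (Darwiche and Marquis 2002).

- *Smoothness*: the children of an $\lor$-node mention the same variables.
- *Determinism*: the children of an $\lor$-node are pairwise inconsistent.
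- *Decomposability*: the children of an $\land$-node mention disjoint sets of variables.

We assume that the root mentions all $v$ variables.

**Definition 2.2 (Program).** A program over $A$ is a sequence of *gates*. Each gate applies $\oplus$ or $\otimes$ to two *operands*, which are labels, constants from $A$, or earlier gates. Some gates are designated as outputs.

A program may depend on the circuit in any way, but it must be correct for all labellings.

## 3 Conditionals as Higher Derivatives

The count is multilinear in the labels, so $\mathrm{AMC}(\phi|\sigma)$ is its mixed partial derivative with respect to the labels in $\sigma$.

**Definition 3.1 (Pattern).** A pattern $P$ of order $k$ is a nonempty family of sets, each consisting of $k$ literals on distinct variables. A program *computes $P$* if it outputs $\mathrm{AMC}(\phi|\sigma)$ for all $\sigma\in P$. The *full* pattern contains all such sets and yields the tensor $\nabla^k\mathrm{AMC}$.

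**Definition 3.2 (Pass number).** The pass number $\tau(P)$ is the least number of sets of $k-1$ literals such that every member of $P$ contains one of them.

**Example 1.** For $k=2$, a pattern is a graph on the literals, and $\tau$ is its vertex cover number. One row of the Hessian has $\tau=1$. The pairs $\{x_i,x_{i+1}\}$ are fewer in number, but have $\tau=\lfloor v/2\rfloor$. The full pattern of order $k$ has $\tau=\Theta(v^{k-1})$.

The following upper bound is immediate from algebraic backpropagation.

**Theorem 1.** *In every semiring, a pattern $P$ can be computed on an sd-DNNF of size $e$ with $O(\tau(P)\,e)$ gates.*

*Proof.* For each set $\rho$ in a smallest cover, label the literals in $\rho$ by $1$ and their negations by $0$. The gradient then contains $\mathrm{AMC}(\phi|\rho\cup\{l\})$ for every literal $l$ on another variable. Algorithm 1 of Maene and De Raedt (2025), together with its forward pass, computes it with $O(e)$ gates. ∎

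## 4 Computing $\nabla^k\mathrm{AMC}$

The passes in Theorem 1 use the same circuit and differ in only a constant number of labels. One might expect them to share most of their work. Our main theorem shows that, in the worst case, sharing saves only a constant factor.

**Theorem 2.** *Fix $k\ge2$. There is a $c>0$ such that the following holds for all large $v$, all $v^3\le e\le2^{cv}$, and every pattern $P$ of order $k$ over $v$ variables. Some sd-DNNF of size $O(e)$ over these variables requires $\Omega(\tau(P)\,e)$ additions in every program that computes $P$ in a numerical semiring. For the full pattern, this holds for all $v\le e\le2^{cv}$. The constants depend only on $k$.*

*Proof sketch.* We keep $\Omega(\tau)$ members of $P$, no two of which fit in one pass. We build a circuit in which each of these derivatives is a sum of $\Theta(e)$ monomials. The monomials are encoded so that the quotient of two monomials of one derivative identifies both monomials and the derivative. Each addition accounts for only one such quotient. The full proof is in the appendix.

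The encoding uses only $O(\log e)$ variables, shared by all derivatives. This is why no logarithmic factor is lost, even for exponentially large circuits.

Theorem 2 treats multiplications as free. The cancellation and ordering optimizations of Maene and De Raedt (2025) speed up products of available values, so they do not affect it. In Prob, the bound also holds for programs that are only correct on Bernoulli labels, where $\alpha(\neg x)=1-\alpha(x)$. We verify this in the appendix.

## 5 Semirings for $\nabla^k\mathrm{AMC}$

We now ask which other semirings could allow a faster method. Table 1 collects the answers.

| Semirings | Pattern | Size range | Worst-case number of gates |
|---|---|---|---|
| Numerical | any | $v^3\le e\le2^{cv}$ | $\Theta(\tau e)$ |
| Numerical | full | $v\le e\le2^{cv}$ | $\Theta(v^{k-1}e)$ |
| Not a ring | any | $v^k\le e\le v^{O(1)}$ | $\Omega(\tau e/\mathrm{polylog}\,v)$ |
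| Not a ring | any, $k=2$ | $v^3\le e\le2^{cv}$ | $\Omega(e\min\{\tau,v/\log e\})$ |
| Rings | full, $k\ge4$ | $e\ge v^{k/2}$ | $O(v^{k-1.24}e)$ |

*Table 1: Cost of derivatives of fixed order $k$ on sd-DNNFs of size $O(e)$. The upper bound $O(\tau e)$ applies to every row.*

**Semirings that are not rings.** In Bool and Fuzzy, a program can use identities such as $a\otimes a=a$, and the argument with monomials fails. We therefore use a different construction, which is hard even for a larger class of programs.

**Definition 5.1 (Monotone program).** A monotone program takes values in a totally ordered set containing $0<1$. Each gate may apply any binary function that is nondecreasing in both arguments. The program *decides $P$* if, for every $\sigma\in P$, its output is larger on each 0/1 labelling with $\mathrm{AMC}_{\rm Bool}(\phi|\sigma)=1$ than on each with $\mathrm{AMC}_{\rm Bool}(\phi|\sigma)=0$.

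For example, a nonnegative floating-point program with monotone rounding decides $P$ if it approximates the derivatives in Prob within any finite factor.

**Theorem 3.** *Fix integers $2\le k\le d$. For all large $v$, all $v^k\le e\le v^d$, and every pattern $P$ of order $k$ over $v$ variables, there is an sd-DNNF of size $O(e)$ on which every monotone program deciding $P$ has*
$$\Omega\big(\tau(P)\,e/(\log v)^{2d+2k}\big)$$
*gates. The same bound holds for programs computing $P$ in any semiring that is not a ring.*

*Proof.* See the appendix.

**Rings.** With subtraction, different passes can share work through fast matrix multiplication.

**Theorem 4.** *Fix $k\ge2$ and a ring in which $N\times N$ matrices can be multiplied with $O(N^\omega)$ gates, where $2\le\omega\le3$. On an sd-DNNF of size at most $e$, with $e\ge v^{k/2}$, the tensor $\nabla^k\mathrm{AMC}$ can be computed with $O\big(e\,v^{k-(3-\omega)\lceil k/3\rceil}\big)$ gates.*

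*Proof.* See the appendix.

One may take $\omega=2.38$ in every ring (Coppersmith and Winograd 1990). For $k\ge4$ the exponent is then at most $k-1.24$. Theorems 1, 3 and 4 give a dichotomy.

**Corollary 1.** *Fix integers $4\le k\le d$ and a semiring. On sd-DNNFs of size $O(e)$ with $e=v^d$, the worst-case cost of $\nabla^k\mathrm{AMC}$ is $O(e\,v^{k-1.24})$ if the semiring is a ring, and $e\,v^{k-1-o(1)}$ otherwise.*

## 6 Second-Order Derivatives

For the Hessian we can say more. First, its cost can persist when the answer is a single semiring element.

**Theorem 5.** *There is a $c>0$ such that, for large $v$ and $v^3\le e\le2^{cv}$, some sd-DNNF of size $O(e)$ requires $\Omega(ve)$ additions to compute*
$$\bigoplus_{i\le v/4}\mathrm{AMC}(\phi|\{x_{2i-1},x_{2i}\})$$
*in any numerical semiring.*

*Proof.* See the appendix.

Second, the lower bound for semirings that are not rings extends to exponentially large circuits.

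**Theorem 6.** *There is a $c>0$ such that the following holds for large $v$, all $v^3\le e\le2^{cv}$, and every pattern $P$ of order two. Some sd-DNNF of size $O(e)$ requires $\Omega(e\min\{\tau(P),v/\log e\})$ gates to compute $P$ in any semiring that is not a ring.*

*Proof.* See the appendix.

In this range, no such semiring improves on the row-by-row Hessian by more than a factor $O(\log e)$ in the worst case. For patterns with $\tau\le v/\log e$, none improves on Theorem 1 by more than a constant factor.

## 7 Related Work

**Derivatives & Complexity.** Baur and Strassen (1983) proved that gradients have constant overhead, and Darwiche (2003) interpreted the derivatives of tractable circuits as probabilistic queries. Shpilka and Yehudayoff (2010) discuss whether the former result extends to second derivatives. Martens, Sutskever, and Swersky (2012) relate exact Hessian diagonals to matrix multiplication. These works allow subtraction, which our lower bounds do not. Compression methods for sparse Hessians (Gebremedhin, Manne, and Pothen 2005) exploit entries known to vanish, whereas entries outside our patterns may be nonzero. Closest to us are Maene and De Raedt (2025), whose Hessian bound is quadratic in $v$. We do not address their question on Newton steps.

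**Semirings & Lower Bounds.** Matrix multiplication needs cubically many monotone operations (Paterson 1975; Jerrum and Snir 1982). This makes a block of a Hessian hard. However, each matrix entry uses a variable, so the resulting bound is below $v^2$. Stronger bounds are known for cliques (Schnorr 1976; Alon and Boppana 1987) and for fixed subgraphs (Komarath, Pandey, and Rahul 2022). They offer another route to the special case of the full tensor with $e$ a suitable fixed power of $v$. We know of no earlier tight bound for arbitrary patterns or for superpolynomial $e$.

**Proof Techniques.** Lemma 3 is a multi-output form of the Sidon set method, which builds on Schnorr's work (Gashkov and Sergeev 2012). The encoding $u\mapsto(u,u^3)$ is classical (Lindström 1969). The transfer to Viterbi follows Jerrum and Snir (1982).

Theorem 3 uses the approximation method (Razborov 1985), with robust sunflowers (Rossman 2014) obtained from spread families (Alweiss et al. 2021). Arbitrary monotone gates were studied by Pudlák (1997). Composing parity constraints (Tseitin 1968; Cai, Fürer, and Immerman 1992) with address tables is familiar from lifting (Garg et al. 2020; Lovett et al. 2022; de Rezende et al. 2024). The refuges in our proof form a bramble in the sense of Seymour and Thomas (1993). We choose the graph so that hitting this bramble identifies a backward pass.

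Theorem 4 splits parse trees as in depth reduction (Valiant et al. 1983). Theorem 6 uses the direct sum property of monotone circuits (Galbiati and Fischer 1981).

## 8 Conclusion

For the numerical semirings and $v^3\le e\le2^{cv}$, we determined the worst-case straight-line cost of every fixed-order set of AMC derivatives: it is the cost of the backward passes needed to cover the set. For polynomially bounded $e\ge v^k$, this remains true up to polylogarithmic factors in every semiring that is not a ring. Subtraction helps from order four onwards. We leave open whether it helps at orders two and three, whether general division helps, and whether the logarithmic losses in Theorems 3 and 6 are necessary.

## Appendix

### A Common Construction

We first reduce an arbitrary pattern to a convenient subpattern. Exchanging the names of $x$ and $\neg x$ changes neither circuit size nor program size.

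**Lemma 1.** *Let $v\ge4k$. After such exchanges, there are disjoint sets of variables $D_1,\dots,D_k$ of total size at most $v/2$, and a subpattern $P^*\subseteq P\cap(D_1\times\dots\times D_k)$, such that*

- *$|P^*|\ge\tau(P)/(k(8k)^k)$, and*
- *distinct members of $P^*$ differ in at least two positions.*

*Proof.* Take a maximal $P_0\subseteq P$ in which no two members share $k-1$ literals. The subsets of size $k-1$ of its members cover $P$, so $\tau(P)\le k|P_0|$.

Choose $\lfloor v/2\rfloor$ variables at random. Give each a random sign and put it in a random $D_j$. A member of $P_0$ has all its variables chosen with probability at least $4^{-k}$. Given this, it has the chosen signs and meets every $D_j$ with probability at least $(2k)^{-k}$. Some outcome therefore retains $(8k)^{-k}|P_0|$ members. ∎

The variables outside the $D_j$ are called *parameters*. We arrange some of them into disjoint *groups*, and assign each group to one of the *parts* $0,\dots,k$. A monomial *of part $j$* is a product of one variable from each group of that part.

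**Lemma 2.** *Suppose we are given*

- *a set $G$ of $m$ elements and, for $1\le j\le k$, a map $w\mapsto w_j$ from $G$ to a set of size $R$;*
- *monomials $Z(w)$ of part $0$, and $X_j(a,w_j)$ of part $j$ for $a\in D_j$, all computable together with $O(m+vR)$ multiplications.*

*Suppose that for every $\sigma=(a_1,\dots,a_k)\in D_1\times\dots\times D_k$, the $m$ summands of*
$$f_\sigma=\sum_{w\in G}Z(w)\prod_{j=1}^kX_j(a_j,w_j)$$
*are distinct. Then some sd-DNNF $\phi$ of size $O(m+vR)$ satisfies $\mathrm{AMC}(\phi|\sigma)=f_\sigma$ for all these $\sigma$, whenever all literals other than the positive parameter literals have label $1$.*

*Proof.* Regard each $D_j$ as a further group, and consider
$$\Phi=\sum_{w\in G}Z(w)\prod_{j=1}^k\Big(\sum_{a\in D_j}a\,X_j(a,w_j)\Big).$$
There are at most $kR$ different inner sums, so $\Phi$ has an arithmetic circuit of size $O(m+vR)$. The children of a product use disjoint sets of groups, and the children of a sum use the same groups. Every monomial of $\Phi$ has coefficient one, so the children of a sum share no monomial.

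Replace sums by $\lor$ and products by $\land$. Replace each variable $x$ by the conjunction of $x$ with the negations of the other variables in its group. With shared prefix and suffix conjunctions, this adds $O(v)$ edges. Conjoin the root with the negations of all unused variables.

The result is an sd-DNNF whose models correspond to the monomials of $\Phi$. Conditioning on $\sigma$ extracts the coefficient of $a_1\cdots a_k$, which is $f_\sigma$. ∎

### Proofs for Section 4

The *support* of a polynomial is the set of its exponent vectors. Over Nat, Prob or Viterbi, every gate produces a formal polynomial. Addition takes the union of the supports, and multiplication takes their Minkowski sum.

**Lemma 3.** *Let such a program have outputs with nonempty supports $S_1,\dots,S_t$. Suppose that each nonzero vector equals $\mu-\mu'$ for at most one triple $(i,\mu,\mu')$ with $\mu,\mu'\in S_i$. Then the program has at least $\sum_i(|S_i|-1)$ additions.*

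*Proof.* Simplify away all operands that produce the zero polynomial. A *parse tree* of a gate is obtained by unfolding the gate into a tree and keeping one operand at each addition. The support of the gate consists of the exponent vectors of its parse trees. Call a parse tree *leftmost* if it always keeps the first operand. For an addition $g=g'\oplus g''$, let $\delta_g$ be the vector of the leftmost tree of $g''$ minus that of $g'$.

In a tree that is not leftmost, take a lowest addition $g$ that keeps its second operand. The tree below it is the leftmost tree of $g''$. Replacing this by the leftmost tree of $g'$ subtracts $\delta_g$ from the exponent vector and reduces the number of second choices. Repeating this reaches the leftmost tree.

Hence the graph on $S_i$ that joins two vectors when they differ by some $\delta_g$ is connected. It has at least $|S_i|-1$ edges. By assumption, each $g$ gives at most one edge in all these graphs together. ∎

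**Proof of Theorem 2.** Apply Lemma 1. Let $q$ be a power of two with $e\le q^3<8e$, and put $R=q^2$ and $m=q^3$. As $e\ge v^3$, we have $vR\le m$.

*The set $G$.* We choose $m$ words $w=(w_1,\dots,w_k)$ over alphabets of size $R$ with the following property.

> $(*)$ Distinct words $w,w'$ agree in at most one position. The ordered pair $(w,w')$ is determined by the positions where they differ and their entries at those positions.

For $k=2$, take the incident pairs of a point and a nonvertical line in $\mathbb F_q^2$. Two points lie on at most one line, and two lines share at most one point. For $k\ge3$, fix distinct $\xi_1,\dots,\xi_k\in\mathbb F_R$ and take any $m$ of the $R^2$ words $(s+t\xi_j)_j$ with $s,t\in\mathbb F_R$. Any two entries determine such a word. Both choices satisfy $(*)$.

*The monomials.* Let $n=\lceil\log(vR)\rceil$. For each $j$, identify the pairs $(a,w_j)$ with distinct elements $u\in\mathbb F_{2^n}$. Part $j$ has $2n$ groups of two variables, so its monomials encode strings of $2n$ bits. Let $X_j(u)$ encode $(u,u^3)$, and let $Z=1$. This uses $4kn$ parameters, which is at most $v/2$ for $c=1/(16k)$ and large $v$.

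All $2^n$ monomials on $n$ binary groups can be computed with $O(2^n)$ multiplications by extending prefixes. Each $X_j(u)$ is a product of two of them. Lemma 2 thus gives a circuit of size $O(m+vR)=O(e)$.

*The differences.* For $u\ne u'$, the difference of the exponent vectors of $X_j(u)$ and $X_j(u')$ reveals which bits differ. It therefore determines $s=u+u'\neq0$ and
$$u^3+u'^3=s^3+s\,uu'.$$
So it determines $uu'$, and hence the set $\{u,u'\}$. Its sign determines the order.

Now take $\sigma\in P^*$ and the monomials of $f_\sigma$ indexed by $w\ne w'$. Their difference vanishes on part $j$ exactly when $w_j=w'_j$. On every other part it determines $a_j,w_j,w'_j$. By $(*)$ it determines $(w,w')$ and at least $k-1$ entries of $\sigma$. By Lemma 1 it then determines $\sigma$. The supports of the $f_\sigma$, for $\sigma\in P^*$, thus satisfy the assumption of Lemma 3.

*The semirings.* Take a program computing $P$, and fix labels to $1$ as in Lemma 2. We check that its output for $\sigma$ has the same support as $f_\sigma$.

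In Nat and Prob, polynomials that agree on all labellings are identical. In Viterbi, substitute the labels $\exp(t\lambda)$ for an arbitrary real vector $\lambda$, take logarithms, divide by $t$, and let $t\to\infty$. Both supports have the same maximum in each direction $\lambda$, so their convex hulls coincide. The support of $f_\sigma$ consists of 0/1 vectors. These are all vertices of the hull and are its only integer points, so the supports are equal. Log and Tropical follow by isomorphism, and Grad by projection to Prob.

Lemma 3 now gives $|P^*|(m-1)=\Omega(\tau(P)e)$ additions.

*The full pattern.* For $v\le e\le2^{cv}$, take $|D_j|=\lfloor v/(2k)\rfloor$ and $R=m=\lceil e/v\rceil+1$. Let $G$ consist of the constant words $(i,\dots,i)$, and define the monomials as before. The size is $O(vR)=O(e)$. Distinct words now differ everywhere, so a difference determines all of $\sigma$. Lemma 3 applies to the whole of $D_1\times\dots\times D_k$ and gives $\Omega(v^k(m-1))=\Omega(v^{k-1}e)$ additions. ∎

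**Bernoulli labels.** Suppose a program over Prob is only correct on labels of the form $x$ and $1-x$. Replace the polynomial of each operand by its homogeneous part of lowest degree. The input $1-x$ becomes $1$. By induction, all these parts have nonnegative coefficients. A product becomes the product of the two parts, and a sum becomes one of them or their sum. The lowest part of $\mathrm{AMC}(\phi|\sigma)$ is $f_\sigma$. We obtain a program for the $f_\sigma$ with no more additions, so the same bound applies.

### Proofs for Section 5

The following fact is standard in semiring theory (see Golan 1999). We include a proof.

**Lemma 4.** *A semiring that is not a ring has a homomorphism onto Bool.*

*Proof.* Call an ideal $J$ *strong* if $a\oplus b\in J$ implies $a,b\in J$. The additively invertible elements form a strong ideal that omits $1$. By Zorn's lemma, there is a maximal strong ideal $J$ omitting $1$. For $a\notin J$, the set $\{b:a\otimes b\in J\}$ is a strong ideal that contains $J$ and omits $1$, so it equals $J$. The complement of $J$ is therefore closed under products. Mapping $J$ to $0$ and its complement to $1$ is a homomorphism. ∎

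Applying this homomorphism to the constants turns a program computing $P$ into a Boolean program deciding $P$. So it suffices to prove Theorem 3 for monotone programs. Constants below depend on $k$ and $d$.

**The circuit.** Apply Lemma 1. We define a graph $\Gamma$ on $N=2d+2k$ vertices. It has a set $W$ of $2d$ *hidden* vertices, and disjoint pairs $Q_1,\dots,Q_k$ of *query* vertices. Fix disjoint pairs $U_1,\dots,U_k\subseteq W$. Any two vertices are adjacent, except that there are no edges between $Q_j$ and $U_j$. A *query edge* joins two query vertices.

Each vertex has a set of *addresses*.

- Query vertices have $\lceil\sqrt v\rceil$ addresses. We identify the elements of $D_j$ with distinct pairs of addresses for $Q_j$.
- Vertices in the $U_j$ have $h=\lfloor\sqrt v/(4N^2)\rfloor$ addresses.
- The other hidden vertices have between $1$ and $h$ addresses.

Let $G$ be the set of address assignments to $W$. Since $v^k\le e\le v^d$, the last sizes can be chosen so that $m=|G|=\Theta(e)$.

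Each non-query edge gets a group with one parameter for each pair of addresses of its ends. This uses at most $v/2$ parameters. Let $Z(w)$ be the product of the parameters selected by $w$ on the edges inside $W$. Let $w_j$ be the restriction of $w$ to $W\setminus U_j$. Let $X_j(a,w_j)$ be the product of the selected parameters on the edges between $Q_j$ and $W\setminus U_j$. These monomials have constant degree, and $R=m/h^2=O(m/v)$. Lemma 2 gives an sd-DNNF of size $O(e)$.

**Test labellings.** Give one vertex charge $1$ and the others charge $0$. A *colour* of a vertex assigns bits to its incident edges, with sum equal to its charge modulo two. A colouring of $\Gamma$ *satisfies* an edge if both ends assign it the same bit. Summing all bits shows that every colouring violates some edge.

If exactly one edge is violated, we call it the *defect*. Flipping two bits at an end of the defect moves it to any other edge at that vertex. A colouring with a single nonzero bit, placed at the charged vertex, has a defect. As $\Gamma$ is connected, every edge is the defect of some colouring.

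We use two kinds of 0/1 labellings of the parameters. All other labels are $1$.

- An *instance* $x=(\sigma,w)\in P^*\times G$ gives each vertex an address. A parameter has label $1$ exactly when both its addresses agree with $x$. On this labelling, $f_\sigma=1$.
- A *table* $y$ gives a colour to each address of each vertex. A parameter has label $1$ exactly when the colours at its two addresses satisfy its edge. If the colours at the addresses of $\sigma$ satisfy all query edges, then each $w$ violates a non-query edge, so $f_\sigma=0$.

Fix a monotone program with $L$ gates that decides $P$. We may assume $L\le v^{k+d}$. We write $o(x)$ and $o(y)$ for the values of an operand $o$. Probabilities refer to a uniformly random table.

**Approximating the gates.** A *term* $T$ gives an address and a colour to each vertex in some set, its *domain*. We write $y\models T$ if $y$ has these colours at these addresses. With $p=2^{-N}$, we have $\Pr[y\models T]\ge p^N$. The number $M$ of terms is polynomial in $v$. Put $\varepsilon=p^N/(LM+2)$.

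Start with the set $Y$ of all tables. Process the gates in order, and for each gate $g$ process the terms $T$ by decreasing domain size. Let $\theta_g(T)$ be the least value $\theta$ of $g$ on tables such that
$$\Pr[y\in Y,\ y\models T,\ g(y)\le\theta]>\varepsilon.$$
Then delete from $Y$ all $y\models T$ with $g(y)<\theta_g(T)$.

Each step deletes probability at most $\varepsilon$. Thus $\Pr[y\in Y,\ y\models T]>\varepsilon$ holds for every term throughout, and all thresholds exist. Call $T$ *essential* for $g$ if $\theta_g(T)>\theta_g(T')$ for every proper subterm $T'$.

Let $s=\lceil\log(1/\varepsilon)\rceil$ and $r=2Ns/p=O(\log v)$.

**Lemma 5.** *Fix a gate $g$, a term $T_0$, a set $J$ of vertices outside its domain, and colours on $J$. At most $r^{|J|}$ choices of addresses on $J$ extend $T_0$ to an essential term of $g$.*

*Proof.* We use induction on $|J|$, the empty case being clear. Suppose that the family $\mathcal F$ of these choices is larger. View its members as sets of vertex–address pairs. By induction, a nonempty set $D$ lies in at most $r^{|J|-|D|}\le r^{-|D|}|\mathcal F|$ members.

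Select each pair independently with probability $\pi=p/s$, and let $K$ count the fully selected members. Then
$$\frac{\mathbb E[K^2]}{\mathbb E[K]^2}=\frac1{|\mathcal F|^2}\sum_{E,E'\in\mathcal F}\pi^{-|E\cap E'|}\le\Big(1+\frac1{\pi r}\Big)^{|J|}<2.$$
By Cauchy–Schwarz, $\Pr[K>0]>1/2$. So the union of $s$ independent selections contains a member with probability at least $1-\varepsilon$. This union includes each pair independently with probability at most $p$. A random table gives each pair its prescribed colour independently with probability at least $p$. Hence, with probability at least $1-\varepsilon$, it has the prescribed colours on some member of $\mathcal F$.

All the extended terms are processed before $T_0$, and their thresholds exceed $\theta_g(T_0)$. When $T_0$ is processed, a remaining table $y\models T_0$ with $g(y)\le\theta_g(T_0)$ therefore satisfies none of them. Such tables have probability at most $\varepsilon$, contradicting the definition of $\theta_g(T_0)$. ∎

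Fix an instance $x=(\sigma,w)$. Each colouring $z$ of $\Gamma$ gives a term $(x,z)$ on all vertices. For every operand $o$ we define a set $F_o$ of colourings and a set $B_o$ of vertices.

- For a gate, $z\in F_o$ if $\theta_o(T)<o(x)$ for all subterms $T$ of $(x,z)$. The set $B_o$ is the union of the domains of the essential terms of $o$ whose addresses agree with $x$.
- For a parameter with label $1$ on $x$, the set $F_o$ contains the colourings violating its edge, and $B_o$ consists of the ends of that edge.
- For any other label or constant, both sets are empty.

**Lemma 6.** *These sets have the following properties.*

1. *Membership in $F_o$ depends only on the colours on $B_o$.*
2. *If $g$ has operands $o,o'$, then $F_g\subseteq F_o\cup F_{o'}$.*
3. *If $g$ is the output for $\sigma$, then $F_g$ contains every colouring that satisfies all query edges.*

*Proof.* (1) This is clear for labels and constants. For a gate, a minimal subterm with $\theta_o(T)\ge o(x)$ is essential, so its domain lies in $B_o$.

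(2) Let $z\notin F_o\cup F_{o'}$, and let $y\models(x,z)$ still be in $Y$ when $g$ is processed. Then $o(y)\ge o(x)$. For a gate this follows from the deletion rule, and otherwise from the definition of the labellings. The same holds for $o'$. Monotonicity gives $g(y)\ge g(x)$ for all such $y$. Thus $\theta_g((x,z))\ge g(x)$, and $z\notin F_g$.

(3) Let $z$ satisfy all query edges, and take $y\models(x,z)$ in the final set $Y$. As $f_\sigma$ vanishes on $y$, every subterm $T$ of $(x,z)$ has $\theta_g(T)\le g(y)<g(x)$. ∎

For a gate $g$ with operands $o,o'$, put $B_g^+=B_g\cup B_o\cup B_{o'}$. A vertex set is *large* if it contains $W$ and at least $k-1$ of the pairs $Q_j$.

**Lemma 7.** *For every instance, some gate $g$ has a large set $B_g^+$.*

*Proof.* A *refuge* is either one hidden vertex, or two query vertices from different pairs $Q_j$. Every set that is not large is disjoint from some refuge. Moreover, the union of any two refuges is connected. Indeed, the hidden vertices form a clique, the query vertices form a clique, and a hidden vertex lies in at most one $U_j$.

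Suppose that no $B_g^+$ is large. We walk down from the output for $\sigma$, maintaining an operand $o$, a refuge $H$ disjoint from $B_o$, and a colouring in $F_o$ whose defect has an end in $H$. Lemma 6(3) provides the start, since every vertex lies on a non-query edge.

At a gate $g$, choose a refuge $H'$ disjoint from $B_g^+$. The set $H\cup H'$ is connected and disjoint from $B_g$. By recolouring only within it, move the defect to an edge with an end in $H'$. The colouring stays in $F_g$ by Lemma 6(1). By Lemma 6(2), it lies in $F_o$ for an operand $o$ of $g$. Continue with $o$ and $H'$.

The walk ends at a label or constant $o$ with $F_o\ne\emptyset$. This must be a parameter whose edge is the defect. Both ends of that edge lie in $B_o$, although one lies in a refuge disjoint from $B_o$. This is a contradiction. ∎

**Proof of Theorem 3.** Charge each instance $x$ to a gate $g$ given by Lemma 7. The restriction of $x$ to $B_g^+$ determines $w$ and $k-1$ entries of $\sigma$. By Lemma 1, it determines $x$.

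We count the possible restrictions for a fixed gate $g$. The set $B_g^+$ is covered by the edges of parameter operands, whose addresses are fixed, and by the domains of at most $N$ essential terms of $g$ and its operands. There are $O(1)$ choices for which parameter operands take part and for the gates, domains and colours of these terms.

Now choose the addresses one term at a time. The part of a term on previously covered vertices is known. By Lemma 5, a term with $j$ new vertices has at most $r^j$ choices. So each gate is charged $O(r^N)$ times, and
$$L=\Omega(|P^*|\,m/r^N)=\Omega\big(\tau(P)e/(\log v)^{2d+2k}\big).\qquad∎$$

**Proof of Theorem 4.** Make all internal nodes binary, at a constant factor in size. Introduce an indeterminate $t_l$ for each literal. Run the forward and backward passes with labels $\alpha(l)+t_l$, discarding monomials that contain a square or have degree above $k/2$. Each operation takes $O(v^{\lfloor k/2\rfloor})$ ring operations.

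For $|\rho|\le k/2$, let $\mathrm{In}_u[\rho]$ and $\mathrm{Out}_u[\rho]$ be the coefficients of $\prod_{l\in\rho}t_l$ in the forward and backward values of node $u$. The first sums over the parse trees of $u$. The second sums over the parse trees of the root with the subtree at $u$ removed. In both cases the tree must contain $\rho$, and it contributes the product of its other labels.

The parse trees of the root correspond bijectively to the models. Consider one containing a set $\sigma$ of $k$ literals. It has a unique lowest node with more than $k/2$ of these literals below it. As $k\ge2$, this node is not a leaf. It is not an $\lor$-node either, since those have one child in a parse tree. Writing $u_1,u_2$ for the children of an $\land$-node $u$, we obtain
$$\mathrm{AMC}(\phi|\sigma)=\sum_{\substack{\sigma=\rho_0\sqcup\rho_1\sqcup\rho_2\\|\rho_0|<k/2,\ \ |\rho_1|,|\rho_2|\le k/2}}\ \sum_{\land\text{-nodes }u}\mathrm{Out}_u[\rho_0]\,\mathrm{In}_{u_1}[\rho_1]\,\mathrm{In}_{u_2}[\rho_2].$$

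Fix the three sizes and let $b$ be the largest, so $\lceil k/3\rceil\le b\le k/2$. Put the factor of size $b$ in an $O(v^b)\times O(e)$ matrix. Put the products of the other two factors in an $O(e)\times O(v^{k-b})$ matrix. The product of these matrices contains all the inner sums.

Since $e\ge v^b$, splitting into square blocks of side $v^b$ computes it with
$$O\big((e/v^b)\,v^{k-2b}\,v^{\omega b}\big)=O\big(e\,v^{k-(3-\omega)b}\big)$$
gates. This also bounds the cost of the two passes, of forming the matrices, and of the $O(v^k)$ final additions. There are constantly many choices of sizes. ∎

### Proofs for Section 6

**Proof of Theorem 5.** Use the first construction in the proof of Theorem 2, with $k=2$ and with $P^*$ equal to the stated pairs. The requested sum has $m\lfloor v/4\rfloor$ distinct monomials.

Consider the difference of two of them. If it is nonzero on both parts, it determines both monomials. If it vanishes on one part, the monomials belong to pairs sharing a variable, and hence to the same pair. They are then determined by $(*)$, as before. Lemma 3, applied to this single output, gives $m\lfloor v/4\rfloor-1=\Omega(ve)$ additions. ∎

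**Proof of Theorem 6.** By Lemma 4, it suffices to treat Bool. Choose $q$, $R=q^2=2^n$ and $m=q^3$ as in Theorem 2. The members of $P^*$ from Lemma 1 are disjoint pairs. Keep $t=\min\{|P^*|,\lfloor v/(8n)\rfloor\}$ of them, where $c$ is small enough that $8n\le v$. Restrict $D_1$ and $D_2$ to these pairs, and index both by $a=1,\dots,t$.

Use $4nt\le v/2$ parameters $y_{j,s,a,b}$, with $j\in\{1,2\}$, $s\le n$, $a\le t$ and $b\in\{0,1\}$. The groups are indexed by $(j,s)$. For $i\in\{0,1\}^n$, put $X_j(a,i)=\prod_sy_{j,s,a,i_s}$, and let $Z=1$. These monomials take $O(tR)$ multiplications.

For any set $G$ of $m$ pairs of $n$-bit strings, Lemma 2 gives a circuit of size $O(e)$. Its $t$ chosen derivatives are copies of one monotone Boolean function $f_G$, on disjoint sets of $4n$ inputs.

Different sets $G$ give different functions, and there are $\binom{R^2}{m}\ge m^{m/3}$ such sets. For large $m$, Boolean programs with $4n$ inputs and at most $m/10$ gates compute at most $m\cdot m^{m/5}$ functions at their last gate. So we can choose $G$ such that $f_G$ needs more than $m/10$ gates.

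Take a program for all $t$ copies. For each $a$, set the inputs of earlier copies to $1$ and those of later copies to $0$. The restricted program computes $f_G$, so more than $m/10$ of its gates are nonconstant. A gate that is nonconstant for $a$ equals $1$ when copy $a$ is also set to all ones. By monotonicity, it is constant in every later restriction. The $t$ sets of nonconstant gates are therefore disjoint, and the program has more than $tm/10=\Omega(e\min\{\tau(P),v/\log e\})$ gates. ∎

## References

- Alon, N.; and Boppana, R. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7.
- Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.
- Baur, W.; and Strassen, V. 1983. The complexity of partial derivatives. *Theoretical Computer Science* 22.
- Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
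- Coppersmith, D.; and Winograd, S. 1990. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation* 9.
- Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50.
- Darwiche, A.; and Marquis, P. 2002. A knowledge compilation map. *JAIR* 17.
- de Rezende, S. F.; Fleming, N.; Janett, D. A.; Nordström, J.; and Pang, S. 2024. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267.
- Galbiati, G.; and Fischer, M. J. 1981. On the complexity of 2-output Boolean networks. *Theoretical Computer Science* 16.
- Garg, A.; Göös, M.; Kamath, P.; and Sokolov, D. 2020. Monotone circuit lower bounds from resolution. *Theory of Computing* 16.
- Gashkov, S. B.; and Sergeev, I. S. 2012. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics* 203.
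- Gebremedhin, A. H.; Manne, F.; and Pothen, A. 2005. What color is your Jacobian? Graph coloring for computing derivatives. *SIAM Review* 47.
- Golan, J. S. 1999. *Semirings and their Applications*. Kluwer.
- Jerrum, M.; and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29.
- Kimmig, A.; Van den Broeck, G.; and De Raedt, L. 2017. Algebraic model counting. *Journal of Applied Logic* 22.
- Komarath, B.; Pandey, A.; and Rahul, C. S. 2022. Monotone arithmetic complexity of graph homomorphism polynomials. In *ICALP*.
- Lindström, B. 1969. Determination of two vectors from the sum. *Journal of Combinatorial Theory* 6.
- Lovett, S.; Meka, R.; Mertz, I.; Pitassi, T.; and Zhang, J. 2022. Lifting with sunflowers. In *ITCS*.
- Maene, J.; and De Raedt, L. 2025. The gradient of algebraic model counting. arXiv:2502.18406.
- Martens, J.; Sutskever, I.; and Swersky, K. 2012. Estimating the Hessian by back-propagating curvature. In *ICML*.
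- Paterson, M. S. 1975. Complexity of monotone networks for Boolean matrix product. *Theoretical Computer Science* 1.
- Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62.
- Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281.
- Rossman, B. 2014. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing* 43.
- Schnorr, C. P. 1976. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science* 2.
- Seymour, P. D.; and Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B* 58.
- Shpilka, A.; and Yehudayoff, A. 2010. Arithmetic circuits: A survey of recent results and open questions. *Foundations and Trends in Theoretical Computer Science* 5.
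- Tseitin, G. S. 1968. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*.
- Valiant, L. G.; Skyum, S.; Berkowitz, S.; and Rackoff, C. 1983. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing* 12.
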